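# Limits of detection for gene-environment additive interaction when the outcome regression is unrestricted

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive interaction between genetic (G) and environmental (E) risk factors is often assessed in case-control studies. Tchetgen Tchetgen, Shi, Sofer and Wong showed that it can be tested using models for the exposures alone, with the outcome regression left unrestricted. We determine how powerful any test with this robustness can be. Consider $n\ge M^{2/3}$ cases and two binary exposures that are independent given a covariate with $M$ levels, with known but arbitrary prevalences. Interaction is measured by the mean absolute distance of the risk from a nonnegative additive function, relative to the mean risk. In the worst case over the prevalences, the smallest detectable interaction has order $M^{1/3}n^{-1/2}$ for $n\le M$, order $M^{1/2}n^{-2/3}$ for $M\le n\le M^{3/2}$, and the usual chi-squared order $M^{1/4}n^{-1/2}$ only thereafter. The upper and lower bounds agree up to constants, except just below $n=M^{3/2}$, where they agree up to a squared logarithm. The first two rates arise because risk cannot be negative, and they are slower than the rate for two-sample testing. We also find the rate, up to the same logarithmic factor, for any fixed number of binary exposures and any lower bound on their prevalences. With three or more exposures a fourth regime appears.

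## 1. Introduction

Epidemiologists have long regarded departure from additivity of risks as the form of interaction most relevant to mechanism and to public health [1]. In case-control data it is usually assessed through the relative excess risk due to interaction (RERI), and G-E independence can be used to sharpen the test [2, 3]. These tests need a model for the outcome, which is hard to specify when covariates are present [4]. Tchetgen Tchetgen, Shi, Sofer and Wong [5], in work related to [6], removed this requirement. They showed that additivity is equivalent to a family of moment conditions among cases that involve only the population distribution of the exposures.

Each statistic in [5] checks one moment condition, whereas the null hypothesis imposes a condition in every covariate stratum. This leaves open how many cases are needed to detect an arbitrary violation, and how much of that number is the price of not restricting the outcome regression. Existing power calculations for additive interaction [5, 7] concern a fixed number of parameters and do not address either question.

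The closest results are in the literature on testing discrete distributions. With $n$ observations on $M$ categories, the smallest detectable $L^1$ departure from uniformity has order $M^{1/4}n^{-1/2}$ [8]. For comparing two unknown distributions it has order $M^{1/2}n^{-3/4}+M^{1/4}n^{-1/2}$ [9]. Rates are also available for two-sample testing in Hellinger distance [10] and for conditional independence [11], which among cases corresponds to no multiplicative interaction. Like the two-sample hypothesis, additivity of two binary exposures places one known linear constraint on each stratum. One might therefore expect the two-sample rate.

In this paper we show that this expectation is correct for common exposures and wrong in general. When $n=M$, for example, the worst-case detection limit is $n^{-1/6}$ instead of $n^{-1/4}$. We prove a lower bound that applies to every test. We then attain it by a weighted quadratic form in the statistics of [5], together with a check for negative fitted risks. To our knowledge these rates are new.

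Several tools are borrowed. Weighting categories by counts from a separate sample follows [10]. Masking a signal with heavier categories goes back to [12], and in [10] it also produces two branches in the sample size. Moment matching was applied to positivity hypotheses in [13, 14], and its implementation by Chebyshev extrapolation is as in [15].

## 2. Characterization of the smallest detectable additive interaction

Let $D$ denote disease status, $X\in\{1,\dots,M\}$ a covariate, and $A=(A_1,\dots,A_k)$ a vector of $k\ge2$ binary exposures. Write $\mu(a,x)=\Pr(D=1\mid A=a,X=x)$. The exposures are independent given $X$ in the population, so that

$$f(a\mid x)=\Pr(A=a\mid X=x)=\prod_{j=1}^k p_j(a_j\mid x).$$

For $0\le p\le1/2$, let $\mathcal F_p$ be the class of such laws in which every $p_j(a_j\mid x)$ is positive and at least $p$. Until Section 5 we take $f$ to be known, which is the most favorable situation for the approach of [5]. The distribution of $X$ and the risk $\mu$ are unknown and unrestricted, except that $\mathbb E\mu>0$.

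The null hypothesis is

$$H_0:\quad \mu(a,x)=\beta_0(x)+\sum_{j=1}^k\beta_j(x)a_j .$$

We call functions of this form *additive*, and we measure interaction by

$$d(\mu)=\min_{\nu\ge0,\ \nu\text{ additive}}\frac{\mathbb E|\mu(A,X)-\nu(A,X)|}{\mathbb E\mu(A,X)} .$$

This is the amount of disease that the best additive model misplaces, as a fraction of all disease. Like the RERI, it is unchanged when $\mu$ is multiplied by a constant.

The *detection limit* $\varepsilon^*(n,M,p)$ is the infimum of those $\varepsilon$ with the following property. For every $f\in\mathcal F_p$, some test based on $n$ independent cases has type 1 error at most $0.1$ throughout $H_0$ and power at least $0.9$ whenever $d(\mu)\ge\varepsilon$. The lower bounds below remain true if the test may also use any finite number of controls.

We write $c$ and $C$ for positive constants that depend only on $k$, unless stated otherwise. Their values may change from line to line.

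### 2.1 Two binary exposures

The following result covers a genetic variant and a single environmental exposure.

**Result 1.** *Let $k=2$ and $n\ge M^{2/3}$, and put*

$$\psi=\begin{cases}M^{1/3}n^{-1/2},& n\le M,\\ M^{1/2}n^{-2/3},& M\le n\le M^{3/2},\\ M^{1/4}n^{-1/2},& n\ge M^{3/2}.\end{cases}$$

*Then*

$$\frac{c\,\psi}{(1+\log M)^2}\le\varepsilon^*(n,M,0)\le C\psi .$$

*The logarithmic factor can be omitted if $n\ge M^{3/2}$. It can also be omitted if $n\le M^{3/2-\tau}$ for some $\tau>0$, with $c$ then depending on $\tau$.*

This is a special case of Theorem 1 in Section 4. Solving $\psi=\varepsilon$ gives the sample size

$$n=\max\left\{\frac{M^{1/2}}{\varepsilon^2},\ \min\left(\frac{M^{2/3}}{\varepsilon^{2}},\ \frac{M^{3/4}}{\varepsilon^{3/2}}\right)\right\}.$$

An informal calculation explains the exponents. In terms of the relative risks within a stratum, additivity says $RR_{11}=RR_{10}+RR_{01}-1$. It therefore requires

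$$RR_{10}+RR_{01}\ge1. \tag{1}$$

Suppose that both exposures have prevalence $q$, and that (1) fails by a fixed margin in a fixed fraction of strata. An additive model must then misstate the risk of singly exposed or unexposed people. Hence $d(\mu)$ has order $q$, although only a fraction $q^2$ of the population is doubly exposed.

If most strata contain no exposed case, the failure of (1) can be concealed by matching moments across strata. What remains visible is a change of order $n^2q^4/M$ in the number of strata that contain two doubly exposed cases. However, an unrestricted outcome regression also permits about $\min(n,M)$ additive strata in which $A_1$ has a strong effect, each yielding about one case with $A_1=1$. These strata add noise of order $q\sqrt{\min(n,M)}$ to the same count. Equating signal and noise gives the first two lines of Result 1.

### 2.2 Restricting the prevalences or the risk

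That calculation uses both uncommon exposures and large relative risks. The next result shows that both are needed.

**Result 2.** *Let $n\ge M^{2/3}$.*

*(a) For fixed $p>0$ and any fixed $k$, $\varepsilon^*(n,M,p)$ has the two-sample order $M^{1/2}n^{-3/4}+M^{1/4}n^{-1/2}$, with constants depending on $p$ and $k$.*

*(b) Let $k=2$, and suppose it is known that*

$$\Pr(X=x)\,\mu(a,x)\le B\,\mathbb E\mu/M\quad\text{for all }a,x. \tag{2}$$

*Then the detection limit is at most $C\sqrt B\,M^{1/4}n^{-1/2}$, whatever the exposure prevalences.*

With strata of equal size, (2) says only that no risk exceeds $B$ times the average. Comparing (b) with Result 1 shows that giving up even this mild restriction can cost a power of $M$.

## 3. More than two exposures

Now suppose that there are several variants, or that the environmental exposure has several independent components. Define

$$n_1=M^{(2k-1)/(2k-2)},\qquad n_2=M^{k-1/2}.$$

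**Result 3.** *For $k\ge2$ and $n\ge M^{2/3}$, the inequalities of Result 1 hold with*

$$\psi=\begin{cases}(Mn^{-3/2})^{1/(k+1)},& n\le M,\\ (M^{3/2}n^{-2})^{1/(k+1)},& M\le n\le n_1,\\ M^{1/2}n^{-k/(2k-1)},& n_1\le n\le n_2,\\ M^{1/4}n^{-1/2},& n\ge n_2.\end{cases}$$

*The logarithmic factor can be omitted if $n\ge n_2$. It can also be omitted if $n\le n_1M^{-\tau}$, with $c$ depending on $\tau>0$. For $n\ge n_1$, the lower bound holds even under (2) with $B=2k+2$.*

The third range reduces to a point when $k=2$. For three exposures it runs from $M^{5/4}$ to $M^{5/2}$, and the rate there is $M^{1/2}n^{-3/5}$. The last sentence of the result shows that Result 2(b) does not extend beyond two exposures.

## 4. A unified rate and a test that attains it

The preceding rates for $\varepsilon^*$ come from one formula. Let $R=\min(n,M)$ and

$$\kappa_1=\left(\frac{M\sqrt R}{n^2}\right)^{1/(k+1)},\qquad \kappa_2=n^{-1/(2k-1)},\qquad \kappa=\max(p,\kappa_1,\kappa_2).$$

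Up to a factor of two, $\kappa$ is the exposure prevalence used in the main lower bound. Put

$$m=\frac{n\kappa}{M},\qquad H=\sqrt{\max(1,m)},\qquad \phi^2=\frac{MH\sqrt R}{n^2\kappa^{k-1}},\qquad \psi=\max\left(M^{1/4}n^{-1/2},\ \phi\right).$$

Finally, let $\rho=m\phi^2/\kappa^2$ and $J=1+\log M/\log(e/\rho)$. The Appendix shows that $\rho\le1$. Thus $J\le1+\log M$, and $J$ is bounded whenever $\rho$ is at most a fixed negative power of $M$.

**Theorem 1.** *For all $k\ge2$, $M\ge1$, $n\ge M^{2/3}$ and $0\le p\le1/2$,*

$$c\,\max\left(M^{1/4}n^{-1/2},\ \phi/J^2\right)\le\varepsilon^*(n,M,p)\le C\psi .$$

We now describe the test. For a cell $z=(a,x)$, let $f_z=f(a\mid x)$ and $\gamma_z=\min_jp_j(a_j\mid x)$. Given case counts $N_z$, define

$$K_x(a,a')=\sum_{j=1}^k\frac{I(a'_j=a_j)}{p_j(a_j\mid x)}-(k-1),\qquad \hat s_z=\sum_{a'}K_x(a,a')N_{(a',x)},\qquad \hat r_z=\frac{N_z}{f_z}-\hat s_z .$$

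Up to a stratum-specific scale, $\hat s$ is an additive fit to the risk and $\hat r$ is its residual. When $k=2$, $f_z\hat r_z$ equals, up to sign, the sum over cases in stratum $x$ of

$$U=\{A_1-p_1(1\mid x)\}\{A_2-p_2(1\mid x)\},$$

which is the statistic of [5]. Write $\hat t_z=\gamma_z\hat s_z$.

Draw four independent Poisson sample sizes, each with mean $n'=n/800$. If their sum exceeds $n$, accept $H_0$. Otherwise form four disjoint subsamples of these sizes, indicated by superscripts. With $b=H^2/\kappa=\max(1/\kappa,n/M)$, set

$$L_x=b+\sum_aN^{(1)}_{(a,x)},\qquad \omega_z=I\left\{\gamma_z\ge\kappa,\ \ \hat t^{(2)}_z\le20k\sqrt{\gamma_zL_x}\right\},\qquad \eta_z=f_z+\gamma_z\omega_z .$$

Writing $y_+=\max(y,0)$ and $y_-=\max(-y,0)$, define

$$Q=\sum_z\frac{\eta_z^2\,\hat r^{(3)}_z\hat r^{(4)}_z}{L_x},\qquad S=\sum_{z:\,\gamma_z<\kappa}\big(\hat t^{(2)}_z\big)_-,\qquad \sigma=\frac{n^2\psi^2}{bM}.$$

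The test rejects if $Q>C_0\sigma$ or $S>C_0n\psi$, where $C_0$ is a sufficiently large constant.

The divisor $L_x$ limits the influence of strata with many cases. The indicator $\omega_z$ gives extra weight to cells whose fitted risk could be negative. Cells that involve a very rare exposure level are too sparse for this to help, so $S$ checks their fitted risks directly. No model for the outcome is assumed at any step.

## 5. Relaxing the assumption of known exposure probabilities

In [5] the exposure probabilities are fitted among controls. The upper bound tolerates the resulting error if it is small enough.

**Result 4.** *Let $n\ge M^{2/3}$. Suppose the test is computed from a law $\hat f\in\mathcal F_p$ that is chosen independently of the cases and satisfies*

$$\max_{j,a_j,x}\left|\frac{p_j(a_j\mid x)}{\hat p_j(a_j\mid x)}-1\right|\le\min\left(\tfrac12,\ R^{1/4}n^{-1/2}\right).$$

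*Then, for larger constants $C_0$ and $C$, it has type 1 error at most $0.1$ and power at least $0.9$ whenever $d(\mu)\ge C\psi$.*

The allowance must cover both sampling error and the rare disease approximation. No estimate of the distribution of $X$ is needed.

## 6. Conclusion

We have determined, to within a squared logarithm and over wide ranges to within a constant, how small an additive interaction can be detected without restricting the outcome regression. The moment conditions of [5] are the main ingredient of a test that attains this limit. For uncommon exposures, however, no test attains the rate suggested by counting those conditions.

The results concern binary exposures, discrete covariates and worst-case power. A test aimed at one prespecified form of interaction can do better against that form. Our constants were chosen to simplify the proofs, and practical use would require a sharper calibration. The exact logarithmic factor remains undetermined where $J$ is unbounded and $\phi$ is the dominant term.

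## Appendix

### Relations among the parameters

Since $n\ge M^{2/3}$, we have $\kappa\le1$. We first show that

$$\left(\frac{\phi H}{\kappa}\right)^2=H^3\left(\frac{\kappa_1}{\kappa}\right)^{k+1}=\max\left\{\left(\frac{\kappa_1}{\kappa}\right)^{k+1},\ \left(\frac{\kappa_2}{\kappa}\right)^{k-1/2}\right\}.$$

The first equality is the definition of $\phi$. The second entry of the maximum, divided by the first, is $m^{3/2}\sqrt{M/R}$. If $n\ge M$, this ratio is $m^{3/2}$. If $n\le M$, it is $m\sqrt\kappa\le1$, and $H=1$. This proves the second equality. Consequently

$$\phi\le\kappa/H,\quad\text{with equality if }\kappa>p. \tag{3}$$

In particular, $\rho\le m/H^2\le1$.

Next, $\sigma\ge n^2\phi^2/(bM)=H\sqrt R\,\kappa^{1-k}/b$. We claim that

$$\sigma^2\ge R\kappa^{3-2k}/b,\qquad \sigma\ge\kappa^{2-2k}/b,\qquad \sigma^2\ge R. \tag{4}$$

The first inequality follows from $H^2=b\kappa$. For the second, $H\sqrt R\ge\sqrt{n\kappa}\ge\kappa^{1-k}$ because $\kappa\ge\kappa_2$. If $m\le1$, then $b=1/\kappa$ and the third follows from the first. If $m>1$, then $b=n/M$ and $\sigma=n\psi^2\ge\sqrt M$.

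### Proof of the upper bound in Theorem 1

Regard the subsamples as drawn from an infinite sequence of cases. By Markov's inequality their total size exceeds $n$ with probability at most $0.005$.

In each subsample the counts $N_z$ are independent Poisson variables with means $f_z\lambda_z$, where

$$\lambda_z=n'\Pr(X=x)\mu(a,x)/\mathbb E\mu .$$

Put $\Lambda_x=\sum_af_z\lambda_z$, so that $\sum_x\Lambda_x=n'$. Multiplication by a function of $x$ preserves additivity. Hence $n'd(\mu)$ is the minimum of $\sum_zf_z|\lambda_z-\nu_z|$ over nonnegative additive $\nu$.

Let $s$, $r$ and $t$ be the expectations of $\hat s$, $\hat r$ and $\hat t$. Within a stratum,

$$s(a)=\sum_j\mathbb E_f(\lambda\mid A_j=a_j)-(k-1)\mathbb E_f\lambda,\qquad r=\lambda-s.$$

Thus $s$ is additive, and $s=\lambda$ whenever $\lambda$ is additive. Define

$$\Theta=\sum_z\eta_z^2r_z^2/L_x,\qquad S_0=\sum_{z:\,\gamma_z<\kappa}(t_z)_- .$$

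Both vanish under $H_0$.

We drop subscripts when working with one cell. Note that $\gamma^k\le f\le\gamma$. Also $\gamma K=y-(k-1)\gamma$ with $0\le y\le k$, so that $-k\gamma\le\gamma K\le k$ and $(\gamma K)^2\le k\gamma K+2k^2\gamma$. With $\Gamma=\gamma\Lambda$, the formulas for Poisson cumulants give

$$|t|\le k\Lambda,\qquad t_-\le\mathbb E\hat t_-\le k\Gamma,\qquad \operatorname{Var}\hat t\le\min(kt+2k^2\Gamma,\ k^2\Lambda), \tag{5}$$

$$\mathbb E(\hat t-t)^4\le3(\operatorname{Var}\hat t)^2+k^2\operatorname{Var}\hat t. \tag{6}$$

For $N$ Poisson with mean $\Lambda$, we have $\mathbb E\{\Lambda/(N+1)\}\le1$ and $\mathbb E[\Lambda^2/\{(N+1)(N+2)\}]\le1$. Since $b\ge1$, it follows that

$$\mathbb E(\Lambda/L)\le1,\qquad \mathbb E(\Lambda^2/L^2)\le\min(2,\Lambda^2). \tag{7}$$

**Step 1: $\Theta$ and $S_0$ control the distance.** For each cell $z=(a,x)$, choose $j$ with $p_j(a_j\mid x)=\gamma_z$, and add the function $(s_z)_-I(X=x,A_j=a_j)$ to $s$. The result is nonnegative and additive. Therefore

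$$n'd(\mu)\le\sum_zf_z|r_z|+\sum_z(t_z)_- . \tag{8}$$

If $\gamma\ge\kappa$ and $t<0$, then Chebyshev's inequality, (5) and (7) give

$$\Pr(\omega=0)\le\mathbb E\frac{2k^2\gamma\Lambda}{400k^2\gamma L}\le\frac1{200}.$$

By Markov's inequality, with probability at least $0.99$ the cells with $\omega=1$ carry at least half of $\sum_{\gamma_z\ge\kappa}(t_z)_-$. Because $\lambda\ge0$, we have $t_-\le\gamma|r|$. When the subsamples have total size at most $n$, we also have $\sum_xL_x\le bM+n\le2bM$. On these events, (8) and the Cauchy–Schwarz inequality give

$$n'd(\mu)\le2\sum_z\eta_z|r_z|+S_0\le C\sqrt{bM\Theta}+S_0. \tag{9}$$

**Step 2: $S$ estimates $S_0$.** We claim that

$$\mathbb E|\hat t_--t_-|\le C\min(\Gamma,\sqrt\Gamma).$$

The bound $2k\Gamma$ follows from (5), so suppose that $\Gamma\ge1$. If $t\le\Gamma$, then $\operatorname{Var}\hat t\le C\Gamma$, which suffices. If $t>\Gamma$, then $t_-=0$ and $\hat t_-\le(\hat t-t)^2/t$, whose mean is at most $C$. This proves the claim.

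Cells with $\gamma<\kappa$ exist only if $\kappa>p$, in which case equality holds in (3). Summing over these cells gives

$$\mathbb E|S-S_0|\le C\min\big(n\kappa,\sqrt{n\kappa M}\big)=Cn\kappa/H=Cn\phi.$$

Whether or not such cells exist, we therefore have, with probability at least $0.99$,

$$|S-S_0|\le Cn\psi. \tag{10}$$

**Step 3: the selected cells have small fitted risk.** For $\gamma\ge\kappa$ we claim that

$$\mathbb E(\omega t_+^2\mid L)\le C\gamma(L+\Lambda). \tag{11}$$

This is immediate if $t\le40k\sqrt{\gamma(L+\Lambda)}$. Otherwise, since $\gamma L\ge\kappa b\ge1$, we have $t\ge1$ and $t^2\ge\Gamma$. Moreover, $\omega=1$ forces $|\hat t-t|\ge t/2$. By (5) and (6),

$$t^2\Pr(\omega=1\mid L)\le C(t+\Gamma)^2/t^2\le C(1+\Gamma),$$

which proves (11).

By (7) and (11), the mean of $\omega\gamma^{2-2k}t_+^2/L^2$ is at most $C\kappa^{3-2k}/b$. By (5) and $b\ge1/\kappa$, it is also at most $C\Lambda^2\kappa^{3-2k}/b$. Define

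$$V_0=\sum_z\frac{\Lambda_x^2+\omega_z\gamma_z^{2-2k}(t_z)_+^2}{L_x^2}.$$

Since $\sum_x\min(1,\Lambda_x^2)\le R$, these bounds, (7) and (4) give

$$\mathbb EV_0\le CR\,(1+\kappa^{3-2k}/b)\le C\sigma^2. \tag{12}$$

**Step 4: $Q$ estimates $\Theta$.** Condition on the first two subsamples, so that $Q$ has mean $\Theta$. Let $v_z=\operatorname{Var}(\eta_z\hat r_z)$. Using $\eta\le2\gamma$, $f\ge\gamma^k$ and $\gamma\lambda=t+\gamma r$, we obtain

$$v\le2\eta^2\lambda/f+8\operatorname{Var}\hat t\le C\left(\Lambda+\omega\gamma^{1-k}t_++\kappa^{1-k}\eta|r|\right).$$

Hence, by (4),

$$V:=\sum_zv_z^2/L_x^2\le C\left(V_0+\kappa^{2-2k}\Theta/b\right)\le C(V_0+\sigma\Theta).$$

If $Y$ and $Y'$ are independent vectors with common mean $y$ and covariance $\Sigma$, then

$$\operatorname{Var}(Y^\top Y')=\operatorname{tr}\Sigma^2+2y^\top\Sigma y\le(\operatorname{tr}\Sigma)^2+2|y|^2\operatorname{tr}\Sigma .$$

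Apply this in each stratum to the vector with the $2^k$ entries $\eta_z\hat r_z/\sqrt{L_x}$. The strata are independent, so

$$\operatorname{Var}Q\le C(V+\Theta\sqrt V). \tag{13}$$

By (12), $V_0\le C\sigma^2$ with probability at least $0.99$. On that event, (13) is at most $C\sigma^{1/2}(\sigma+\Theta)^{3/2}$. The inequalities of Chebyshev and Young now give, with overall probability at least $0.98$,

$$|Q-\Theta|\le\Theta/2+C\sigma. \tag{14}$$

With probability greater than $0.95$, the subsamples have total size at most $n$ and (9), (10) and (14) all hold. Under $H_0$ the test then accepts, provided $C_0$ is large enough. Conversely, acceptance on this event implies $\Theta\le C\sigma$ and $S_0\le Cn\psi$. Since $bM\sigma=n^2\psi^2$, (9) then gives $d(\mu)\le C\psi$. $\square$

### Proof of the lower bound in Theorem 1

Take $X$ uniform and put $\bar\lambda=400n/M$. For a nonnegative function $\lambda$, consider independent Poisson counts with means $f_z\lambda_z$. Given their total, they are the counts of independent cases under a risk proportional to $\lambda$.

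Every $\lambda$ used below has $\sum_zf_z\lambda_z\ge200n$, so at least $n$ cases are available with probability greater than $0.99$. It therefore suffices to construct, for one $f\in\mathcal F_p$, two priors on $\lambda$ with three properties:

- the first is supported on $H_0$;
- the second gives probability at least $0.98$ to $d\ge\varepsilon$;
- the resulting laws of the counts are within total variation distance $1/2$.

Controls do not help. Their law is within total variation distance $\Pr(D=1)$ of the population law, which is the same under both priors. Rescaling the risk makes $\Pr(D=1)$ arbitrarily small without changing $d$ or the law of the cases.

Throughout, $c_0>0$ is a sufficiently small constant.

**Step 1: the chi-squared term.** This is the usual random-sign argument [8]. Give each exposure prevalence $1/2$. Compare $\lambda=\bar\lambda$ with

$$\lambda=\bar\lambda\{1\pm h(-1)^{a_1+a_2}\},\qquad h=c_0M^{1/4}n^{-1/2},$$

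where the signs are fair and independent across strata. The function $(-1)^{a_1+a_2}$ is orthogonal to all additive functions, so $d\ge h$. The chi-squared divergence satisfies

$$1+\chi^2=\cosh(\bar\lambda h^2)^M\le\exp(Cc_0^4).$$

Hence $\varepsilon^*\ge cM^{1/4}n^{-1/2}$.

It remains to prove that $\varepsilon^*\ge c\phi/J^2$. Step 1 already does so in two situations. The first is bounded $M$, since (3) gives $\phi\le\sqrt{M/n}$. The second is $H\kappa^{k-1}>1$, since then $m>1$ and $\phi^2\le M^{3/2}H^2/n^2\le\sqrt M/n$. We therefore assume that $M$ exceeds a large constant and that $H\kappa^{k-1}\le1$.

**Step 2: two laws with matching moments.** Set

$$h=c_0\phi/\kappa,\qquad w=H/m,\qquad \ell=\lceil4J\rceil .$$

By (3), $h\le c_0/H\le\min(1,w)/2$.

Let $y_i=h\{1-\cos(i\pi/\ell)\}/2$ for $i=0,\dots,\ell$. Let $c_i'$ be the value at $-h/\ell^2$ of the $i$th Lagrange basis polynomial for these nodes. Every polynomial $P$ of degree at most $\ell$ satisfies $P(-h/\ell^2)=\sum_ic_i'P(y_i)$, and the $c_i'$ alternate in sign. Taking $P=1$, and then $P(y)=T_\ell(1-2y/h)$ with $T_\ell$ the Chebyshev polynomial, gives

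$$\sum_ic_i'=1,\qquad \sum_i|c_i'|=T_\ell(1+2/\ell^2)\le\cosh2<4 .$$

Thus $Z=\sum_i(c_i')_+<5/2$. The probability laws

$$G_0=\frac1Z\sum_i(c_i')_+\delta_{y_i},\qquad G_1=\frac1Z\Big\{\delta_{-h/\ell^2}+\sum_i(c_i')_-\delta_{y_i}\Big\}$$

have the same first $\ell$ moments. The law $G_0$ is supported on $[0,h]$, while $G_1$ puts mass at least $2/5$ at $-h/\ell^2$.

**Step 3: the priors.** Give each exposure prevalence $q=\min(\kappa,1/2)$ in every stratum. This law belongs to $\mathcal F_p$, and $\kappa/2\le q\le\kappa$. With $\mathbf 1=(1,\dots,1)$, define

$$\lambda_{v,u}(a)=\bar\lambda\Big(k-\sum_ja_j+va_1\Big)\ \ \text{for }a\ne\mathbf 1,\qquad \lambda_{v,u}(\mathbf 1)=\bar\lambda u .$$

This function is additive when $u=v$. If $v\ge-1/2$ and $u\ge0$, it is nonnegative and its mean under $f$ is at least $\bar\lambda/2$.

We use three priors, each independent across strata. In all three, a stratum has $(v,u)=(w,w)$ with probability $\alpha=R/(2M)$. Otherwise $(v,u)$ is drawn as follows.

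- *Null prior:* draw $v\sim G_0$ and set $u=v$.
- *Intermediate prior:* draw $v\sim G_0$ and set $u=2v$ or $u=0$ with equal probabilities.
- *Alternative prior:* with probability $1/2$ draw $v\sim G_0$ and set $u=2v$; with probability $1/2$ draw $v\sim G_1$ and set $u=0$.

Let $P_0$, $P_*$ and $P_1$ be the respective laws of the counts in one stratum. Let $P_{v,u}$ be the law for fixed $(v,u)$.

**Step 4: separation.** Consider a stratum with $(v,u)=(-h/\ell^2,0)$, and let $\nu\ge0$ be additive. The function $g=\nu-\lambda_{v,v}$ is additive and equals $\nu-\lambda_{v,0}$ away from $\mathbf 1$. With $e_j$ the $j$th unit vector,

$$\sum_jg(e_j)-(k-1)g(0)=g(\mathbf 1)\ge\bar\lambda h/\ell^2 .$$

The cells $0,e_1,\dots,e_k$ differ from $\mathbf 1$, and each has probability at least $2^{1-k}q$. The stratum therefore contributes at least $cq\bar\lambda h/\ell^2$ to $\sum_zf_z|\lambda_z-\nu_z|$.

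Under the alternative prior, each stratum is of this kind with probability at least $1/10$. Since $M$ is large, there are at least $M/20$ such strata with probability at least $0.99$.

Also $\alpha qw\le RH/(2n)\le1/2$, so the prior mean of $\sum_zf_z\lambda_z$ is at most $(k+2)M\bar\lambda$. By Markov's inequality, this sum is at most $CM\bar\lambda$ with probability at least $0.99$. Hence, with probability at least $0.98$,

$$d\ge cqh/\ell^2\ge c\phi/J^2 .$$

**Step 5: the null and intermediate laws are close.** Since $P_0\ge\alpha P_{w,w}$, convexity gives

$$\chi^2(P_*\|P_0)\le\frac1\alpha\sup_{0\le v\le h}\sum\frac{(\frac12P_{v,0}+\frac12P_{v,2v}-P_{v,v})^2}{P_{w,w}},$$

where the sum runs over count vectors. The sum is a product of two factors, one for the cells other than $\mathbf 1$ and one for the cell $\mathbf 1$.

Write $\Pi_y$ for the Poisson mass function with mean $y$. We use the identity

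$$\sum_j\frac{\Pi_y(j)\Pi_{y'}(j)}{\Pi_T(j)}=\exp\frac{(y-T)(y'-T)}{T}. \tag{15}$$

By (15), the first factor is at most $\exp\{400mw^2/(1+w)\}$. This is bounded, because $mw=1$ if $m\le1$ and $mw^2=1$ if $m\ge1$.

For the second factor, put $\theta=\bar\lambda q^kv$ and $T=\bar\lambda q^kw$. Then $2\theta\le T\le400H\kappa^{k-1}\le400$. Taylor's formula gives

$$\tfrac12\Pi_0+\tfrac12\Pi_{2\theta}-\Pi_\theta=\tfrac12\int_0^{2\theta}(\theta-|y-\theta|)\,\partial_y^2\Pi_y\,dy,$$

where $\partial_y^2\Pi_y(j)=\Pi_y(j-2)-2\Pi_y(j-1)+\Pi_y(j)$. For $0\le y\le T$ and $i\in\{0,1,2\}$, we have $\Pi_y(j-i)/\Pi_T(j)\le e^Tj^iT^{-i}$. Consequently

$$\sum_j\Pi_y(j-i)^2/\Pi_T(j)\le CT^{-2}.$$

By Minkowski's inequality, the second factor is at most $C\theta^4/T^2$. Using $\bar\lambda q^k\le400m\kappa^{k-1}$ and $mh=c_0n\phi/M$, we conclude that

$$M\chi^2(P_*\|P_0)\le C\,\frac{M^2}{R}\,\frac{\kappa^{2k-2}(mh)^4}{H^2}=Cc_0^4\,\frac{\kappa^{2k-2}n^4\phi^4}{M^2RH^2}=Cc_0^4 .$$

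Here $C$ does not depend on $c_0$. For small $c_0$, the $M$-fold products of $P_0$ and $P_*$ are therefore within total variation distance $1/4$.

**Step 6: the intermediate and alternative laws are close.** By (15),

$$\sum P_{v,0}P_{v',0}/P_{0,0}=\exp(\mathcal Ivv')$$

for a number $\mathcal I$ with $0\le\mathcal I\le\bar\lambda q\le400m$. The sum runs over count vectors with no case in the cell $\mathbf 1$. For small $c_0$, we have $\mathcal Ih^2\le400c_0^2\rho\le\rho/e$. The Cauchy–Schwarz inequality and the matching of moments give

$$\|P_1-P_*\|_1^2\le\sum_{j>\ell}\frac{\mathcal I^j}{j!}\left\{\int v^j\,d(G_1-G_0)\right\}^2\le4e\,(\rho/e)^\ell\le4eM^{-4}.$$

The $M$-fold products of $P_*$ and $P_1$ are thus within total variation distance $2/M\le1/4$. Together with Steps 4 and 5, this proves the lower bound. $\square$

### Proof of Results 1 and 3

Take $p=0$, so that $\phi=\kappa/H$ by (3). The ratio $\kappa_1/\kappa_2$ decreases in $n$ and equals one at $n=n_1$.

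If $n\le n_1$, then $\kappa=\kappa_1$ and

$$m^{k+1}=n^{k-1}\sqrt R/M^k\le(n/n_1)^{k-1}\le1 .$$

Hence $\phi=\kappa_1$ and $\rho=m$. In particular, $J\le1+3/\tau$ when $n\le n_1M^{-\tau}$. Since $n_1\le M^{3/2}$, we have $n\le R\sqrt M$. It follows that $\kappa_1\ge(M\sqrt R/n^2)^{1/3}\ge M^{1/4}n^{-1/2}$, and so $\psi=\kappa_1$.

If $n\ge n_1$, then $\kappa=\kappa_2$, $m\ge1$ and $\phi=M^{1/2}n^{-k/(2k-1)}$. This is at least $M^{1/4}n^{-1/2}$ exactly when $n\le n_2$. Theorem 1 now gives the stated rates.

Finally, $m\ge1$ implies $w\le1$. Every $\lambda$ in the lower bound is then at most $(k+1)\bar\lambda$ and satisfies $\sum_zf_z\lambda_z\ge M\bar\lambda/2$. Thus (2) holds with $B=2k+2$. $\square$

### Proof of Result 2

(a) Since $p\le\kappa\le1$, $\phi^2$ has order $Mn^{-3/2}$ and $\rho$ has order $n^{-1/2}\le M^{-1/3}$. Thus $J$ is bounded, and Theorem 1 applies.

(b) Under (2), $\lambda\le Bn/M$ and $|s|\le CBn/M$. By (5) and $f\le\gamma$,

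$$\operatorname{Var}(\sqrt{f_z}\,\hat r_z)\le CBn/M .$$

Let $Q'=\sum_zf_z\hat r_z^{(3)}\hat r_z^{(4)}$ and $\Theta'=\sum_zf_zr_z^2$. The calculation leading to (13) applies with $V\le CB^2n^2/M$. Hence, with probability at least $0.99$,

$$|Q'-\Theta'|\le\Theta'/2+CBn/\sqrt M .$$

For $k=2$ we have $f\le\gamma\le\sqrt f$. So (8) and $t_-\le\gamma|r|$ give $n'd(\mu)\le4\sqrt{M\Theta'}$. The test that rejects when $Q'$ exceeds a large multiple of $Bn/\sqrt M$ therefore has the stated detection limit. $\square$

### Proof of Result 4

Condition on $\hat f$, and let $\delta$ be the maximal relative error. Then $\delta\le\psi$, and $n\delta^2\le\sqrt R\le\sigma$ by (4). The counts have means $\hat f_z\tilde\lambda_z$, where $\tilde\lambda=\lambda f/\hat f$ satisfies $|\tilde\lambda-\lambda|\le C\delta\min(\lambda,\tilde\lambda)$. Inequalities (9), (10) and (14) hold for the pair $(\hat f,\tilde\lambda)$, and we now compute all quantities for this pair.

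Under $H_0$, the kernel $K$ reproduces the additive function $\lambda$. Since $|\gamma K|\le k$, it follows that $\gamma\lambda\le C\Lambda$ and $\gamma|s-\lambda|\le C\delta\Lambda$. Therefore $\eta|r|\le C\delta\Lambda$ and $t_-\le C\delta\Lambda$. By (7),

$$\mathbb E\Theta\le Cn\delta^2\le C\sigma,\qquad S_0\le Cn\delta\le Cn\psi .$$

Markov's inequality shows that a larger $C_0$ keeps the type 1 error below $0.1$.

For the power, let $\tilde d\le1$ be the distance for $(\hat f,\tilde\lambda)$, attained at $\nu$. Then $\sum_z\hat f_z\nu_z\le2n'$, and

$$n'd(\mu)\le\sum_z|f_z\lambda_z-\hat f_z\nu_z|+\sum_z|\hat f_z-f_z|\nu_z\le n'(\tilde d+C\delta).$$

Outside an event of probability $0.05$, acceptance implies $\tilde d\le C\psi$, and hence $d(\mu)\le C\psi$. $\square$
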